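# Soft Margin Classifiers without a Separating Function: The Regularization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the regularization error $\mathcal D(C)$ of the $q$-norm soft margin classifier decays when the labels are noise-free and the classes are semialgebraic sets that touch. For a Gaussian kernel of fixed width, a separating function is known to give polynomial decay. We prove the converse and describe what happens without one. In the plane, $\log(1/\mathcal D(C))$ has one of exactly three orders: $\log C$, $\log C/\sqrt{\log\log C}$ or $\sqrt{\log C}$. In every dimension, the last order occurs precisely when the boundary has a corner. For polynomial kernels of degree $d$, in every dimension, the approximation error is eventually zero, $e^{-\Theta(d^2)}$ or $e^{-\Theta(d)}$. The lower bounds also apply to the classifier itself. From $m$ samples, the Gaussian SVM learns a polytope with error $\exp(-\Theta(\sqrt{\log m}))$ when $C$ is a power of $m$, but with error $\mathrm{polylog}(m)/m$ when $C=m^{A\log m}$ with $A$ large.

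**Keywords:** support vector machine, regularization error, weakly separable distribution, Gaussian kernel, semialgebraic set

## 1. Introduction

This paper concerns the $q$-norm soft margin classifier, $1\le q<\infty$, on noise-free problems with zero margin. We ask which properties of the decision boundary govern its regularization error.

Let $X=[-1,1]^n$ with $n\ge2$. Fix $\sigma>0$ and let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K(x,x')=\exp\{-|x-x'|^2/\sigma^2\}$ on $X$. Elements of $\overline{\mathcal H}_K=\mathcal H_K+\mathbb R$ are written $f=f^*+b$. A noise-free distribution $\rho$ consists of a marginal $\rho_X$ and a label function $y:X\to\{1,-1\}$. Given independent samples $\mathbf z=(x_i,y_i)_{i=1}^m$, the classifier is the sign of a minimizer

$$f_{\mathbf z}=\arg\min_{f\in\overline{\mathcal H}_K}\Big\{\frac1m\sum_{i=1}^m(1-y_if(x_i))_+^q+\frac1{2C}\|f^*\|_K^2\Big\}.\tag{1}$$

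The misclassification error and the risk of $f$ are

$$\mathcal R(f)=\rho_X\{\operatorname{sgn}f\ne y\},\qquad \mathcal E(f)=\int_X(1-yf)_+^q\,d\rho_X.$$

Both have infimum zero over measurable functions. We study the quantities

$$\mathcal D(C)=\inf_{f\in\overline{\mathcal H}_K}\Big\{\mathcal E(f)+\frac1{2C}\|f^*\|_K^2\Big\},\qquad \mathcal A(d)=\inf_{\deg Q\le d}\mathcal E(Q).$$

The first is the *regularization error* of (1). The second is the *approximation error* of the polynomial kernel $(1+x\cdot x')^d$.

Chen, Wu, Ying and Zhou (2004) bound $\mathcal D(C)$ in two ways. One approximates $y$ in $L^q$. This is slow for a fixed Gaussian, since polynomial rates in $L^2$ require a $C^\infty$ target (Smale and Zhou, 2003). The other applies when $\rho$ is *weakly separable*, meaning that $yf_{\rm sp}>0$ almost everywhere for some $f_{\rm sp}\in\overline{\mathcal H}_K$. If also $\rho_X\{|f_{\rm sp}|<t\}=O(t^\theta)$, multiples of $f_{\rm sp}$ give $\mathcal D(C)=O(C^{-\theta/(\theta+2)})$.

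The infimum defining $\mathcal D(C)$ may, however, use an unrelated function for each $C$. Is a single separating function needed for polynomial decay, and what is the decay without one? We answer these questions for classes described by polynomial inequalities.

**Definition 1** *We call $\rho$* semialgebraic *if $\rho_X$ has a density bounded above and below by positive constants, and $y=1$ on $\Omega$ and $y=-1$ off $\Omega$. Here $\Omega$ is a finite Boolean combination of sets $\{p>0\}$, with $p$ polynomial, which has nonempty interior and whose closure lies in the interior $X^\circ$ of $X$.*

We regard $y$ as defined on all of $\mathbb R^n$.

**Definition 2** *We say that $\rho$ has a* corner *if there is a real analytic map $\Phi:(-\delta,\delta)^n\to X^\circ$ such that*

(a) *$\Phi$ maps each open orthant of the cube diffeomorphically onto a set on which $y$ is almost everywhere constant, and*

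(b) *these $2^n$ constants are not the signs of any monomial $\pm t^\alpha$.*

*A semialgebraic $\rho$ is of* type I *if $y$ is almost everywhere on $X$ the sign of a polynomial, of* type III *if it has a corner, and of* type II *if neither holds.*

For $n=2$, condition (b) says that one quadrant is labeled differently from the other three.

Below, $c$ denotes positive constants that may depend on $\rho,q,\sigma$ and may change between occurrences. The relations $\lesssim$ and $\asymp$ hold up to such constants for all large values of the parameter.

**Theorem 3** *Let $\rho$ be semialgebraic.*

(a) *For type I, $\mathcal A(d)=0$ for large $d$, and $\log(1/\mathcal D(C))\asymp\log C$.*

(b) *For type II, $\log(1/\mathcal A(d))\asymp d^2$, and*

$$(\log C)^{2/3}\lesssim\log\frac1{\mathcal D(C)}\lesssim\frac{\log C}{\sqrt{\log\log C}}.\tag{2}$$

(c) *For type III, $\log(1/\mathcal A(d))\asymp d$, and $\log(1/\mathcal D(C))\asymp\sqrt{\log C}$.*

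*Moreover, the following are equivalent: $\rho$ is of type I; $\rho$ is weakly separable; $\mathcal D(C)=O(C^{-r})$ for some $r>0$.*

Neither side of (2) can be improved. Example 3 below attains the left side in dimension three. In the plane, the right side is always the true order.

**Theorem 4** *If $n=2$ and $\rho$ is of type II, then $\log(1/\mathcal D(C))\asymp\log C/\sqrt{\log\log C}$.*

A lower bound on the risk does not by itself bound the misclassification error from below. For the solution of (1) we nevertheless obtain bounds in both directions.

**Theorem 5** *Let $\rho$ be semialgebraic.*

(a) *There is $A>0$ such that, for $m\ge2$, $0<\delta<1$ and $C=m^{A\log m}$, with confidence $1-\delta$,*

$$\mathcal R(f_{\mathbf z})\le c\,\frac{(\log m)^{2n+1}+\log(1/\delta)}m.$$

(b) *Suppose that $\rho$ is of type III, or that $n=2$ and $\rho$ is of type II. For each $A>0$ there is $c_A$ such that, whenever $C\ge c_A$ and $\mathcal D(C)\ge m^{-A}$, with confidence $1-1/m$,*

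$$\mathcal D(C)^{c_A}\le\mathcal R(f_{\mathbf z})\le\mathcal D(C)^{1/c_A}.$$

These theorems are proved in Section 6, from the upper bounds of Section 4 and the lower bounds of Section 5.

## 2. Illustrations with Polytopes and Ovals

We give three examples and then compare the results with earlier work. In each example $\rho_X$ is uniform.

**Example 1** *Let $\Omega\subset X^\circ$ be a compact convex polytope with nonempty interior. For any $a>0$ and $C=m^a$, we have $\log(1/\mathcal R(f_{\mathbf z}))\asymp\sqrt{\log m}$ with confidence $1-1/m$.*

**Proof** Near a relative interior point of an $(n-2)$-dimensional face, $\Omega$ is $\{t_1\ge0,t_2\ge0\}$ in affine coordinates. This is a corner, so Theorems 3(c) and 5(b) apply. ■

Thus no power of $m$ is a large enough regularization parameter to learn a triangle at a polynomial rate. With $C=m^{A\log m}$, the same kernel comes within logarithmic factors of $1/m$.

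Polynomial decay can also fail for a smooth analytic boundary.

**Example 2** *Let $p(u)=u_2^2+(u_1^2-\frac14)(u_1^2-\frac12)$, whose real zero set consists of two ovals. The set $\{p<0\}$ is of type I. Its right half $\Omega_0=\{p<0,\ u_1>0\}$ is of type II, so Theorem 4 applies to it.*

**Example 3** *Let $n=3$ and $\Omega=\{x:(x_1,x_2)/(4|x|^2-1)\in\Omega_0\}$. Then $\log(1/\mathcal D(C))\asymp(\log C)^{2/3}$.*

Examples 2 and 3 are verified in Section 6.

For Gaussian kernels, the usual remedy for slow approximation is to shrink the width. The resulting bounds (Steinwart and Scovel, 2007) give, for Example 1, a power of $1/m$ with exponent of order $1/n$. Lin, Zeng and Chang (2017) reach rates near $1/m$ for infinitely smooth regression functions. In Theorem 5(a), the width is fixed and the regression function is discontinuous.

The closest earlier work on corners is in complexity theory. Beigel, Reingold and Spielman (1995) used the rational functions of Newman (1964) to represent an intersection of halfspaces by the sign of one polynomial. Klivans, O'Donnell and Servedio (2004) and Klivans and Servedio (2008) derived learning algorithms from this. Proposition 13(a) uses the same construction, adjusted to keep the loss bounded where the sign is wrong. Sherstov (2013) proved that the intersection of two majorities on $N$ bits requires degree of order $\log N$. The order of $\mathcal A(d)$ for a quadrant is the continuous counterpart of these results.

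The parity obstruction to exact polynomial separation is classical (Mostowski, 1976; Acquistapace, Andradas and Broglia, 1999). Our contribution is to quantify such obstructions. To our knowledge, the type II rates, the classification, and the resulting two-sided bounds for the Gaussian SVM are new.

Two questions remain open.

**Problem 6** *For a polygon, does $\log(1/\mathcal D(C))/\sqrt{\log C}$ converge, and to what?*

**Problem 7** *For $n\ge3$, does any order occur strictly between the two sides of (2)?*

## 3. Gaussian Kernels and the Boundary Polynomial

This section collects the facts used in both directions. Write $\|\cdot\|_\infty$ for the supremum norm on $X$.

The Remez inequality of Brudnyi and Ganzburg (1973) implies that every polynomial $p\ne0$ of degree at most $d$, where $d\ge1$, satisfies

$$\rho_X\{|p|\le t\|p\|_\infty\}\le c\,t^{1/d},\qquad t>0,\tag{3}$$

with $c$ independent of $p$ and $d$. We also use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4): if $g_1,g_2$ are real analytic near a closed cube and every zero of $g_1$ in the cube is a zero of $g_2$, then $|g_2|^M\le c|g_1|$ on the cube for some $M$.

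Set

$$L_0(f)=\log\frac1{\mathcal R(f)},\qquad L_1(f)=\log\frac1{\rho_X\{yf<1/2\}}.$$

Then $L_0(f)\ge L_1(f)\ge\log(2^{-q}/\mathcal E(f))$. Since $X$ is connected and both classes have positive measure, $L_1(f)$ is finite for continuous $f$.

An entire function is called real if it is real on $\mathbb R^n$. Let $\mathcal F_R$ be the set of real entire functions with $|f(z)|\le Re^{2|z|^2/\sigma^2}$ on $\mathbb C^n$. Put $G(x)=e^{(n-|x|^2)/\sigma^2}$, so that $1\le G\le c$ on $X$.

**Lemma 8**

(a) *If $\deg Q\le d$ and $d\ge2$, then $\|QG\|_K\le d^{cd}\|Q\|_\infty$. On any fixed ball of $\mathbb C^n$, $|Q|\le c^d\|Q\|_\infty$.*

(b) *Each $f^*\in\mathcal H_K$ extends to an element of $\mathcal F_R$ with $R=\|f^*\|_K$. If $f=f^*+b$ takes both signs on $X$, $\|f^*\|_K^2\le2C$ and $C\ge8$, then $f\in\mathcal F_C$.*

(c) *Fix $a>0$ and a ball of $\mathbb C^n$. For large $d$, every entire $h$ with $|h(z)|\le Re^{a|z|^2}$ differs on that ball from its Taylor polynomial of degree $d$ at $0$ by at most $Rc^dd^{-d/2}$.*

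**Proof** The functions

$$e_\alpha(x)=\Big(\frac{2^{|\alpha|}}{\sigma^{2|\alpha|}\alpha!}\Big)^{1/2}x^\alpha e^{-|x|^2/\sigma^2}$$

form an orthonormal basis of $\mathcal H_K$ (Steinwart, Hush and Scovel, 2006). Expanding $Q$ in products of Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $c^d\|Q\|_\infty$. This gives (a).

The entire extensions satisfy $\sum_\alpha|e_\alpha(z)|^2\le e^{4|z|^2/\sigma^2}$, which gives the first claim of (b). If $f$ takes both signs, then $|b|\le\|f^*\|_\infty\le\sqrt{2C}$. The second claim follows from $2\sqrt{2C}\le C$.

By Cauchy's estimate with radius $\sqrt d$, the homogeneous part of $h$ of degree $i$ is bounded by $Re^{ad}(|z|/\sqrt d)^i$. Summing over $i>d$ gives (c). ■

Write $Z(p)$ for the real zero set of $p$. Let $P$ be a nonzero polynomial of least degree such that $y$ is almost everywhere constant on each component of $\mathbb R^n\setminus Z(P)$, normalized by $\|P\|_\infty=1$. We change $y$ on a null set to make it constant on these components.

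The polynomial $P$ is squarefree. Hence $\Sigma=\{P=0,\nabla P=0\}$ has dimension at most $n-2$, and removing it disconnects no connected open set. Near a point of $Z(P)\setminus\Sigma$, the set $Z(P)$ has two sides. We call the point *active* if their labels differ and *silent* otherwise. This property is locally constant on $Z(P)\setminus\Sigma$, and all active points lie in $\overline\Omega\subset X^\circ$.

**Lemma 9** *Every real irreducible factor $p$ of $P$ vanishes at an active point and is irreducible over $\mathbb C$. If $\rho$ is not of type I, then $X^\circ$ contains a silent point.*

**Proof** Suppose $Z(p)$ has no active point. Then $y$ is locally almost everywhere constant off $Z(P/p)\cup\Sigma$. It is therefore almost everywhere constant on each component of $\mathbb R^n\setminus Z(P/p)$, contradicting minimality.

If $p$ factored over $\mathbb C$, it would be a constant multiple of $p_1\overline{p_1}$ for some polynomial $p_1$. Its gradient would then vanish at all its real zeros, which is impossible at an active point.

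If $X^\circ$ has no silent point, then $y\operatorname{sgn}P$ is locally almost everywhere constant on the connected set $X^\circ\setminus\Sigma$. So $\rho$ is of type I. ■

## 4. Bounding the Regularization Error from Above

Our regularizing functions have the form $QG$ with $Q$ a polynomial. To construct them we first draw two consequences from the absence of corners.

**Definition 10** *We call $\rho$* locally separable *if there are a rational map $\psi$ from $\mathbb R^n$ to some $\mathbb R^N$ and a compact set $M$, containing $\psi(x)$ for almost every $x\in X$, with the following property. For each point of $M$ there are a neighborhood $W$ and a polynomial $p\neq0$ such that $y=\operatorname{sgn}p$ almost everywhere on $X\cap\psi^{-1}(W)$.*

**Lemma 11** *A semialgebraic distribution without corners is locally separable.*

**Proof** We use resolution of singularities over $\mathbb R$ (Hironaka, 1964; Kollár, 2007, Chapter 3). It gives a smooth variety $V$ and a projective birational morphism $\Pi$ from $V$ to affine $n$-space which is an isomorphism over $\{P\ne0\}$. At each real point $\xi$ of $V$ there are local coordinates $t_1,\dots,t_n$, which are rational functions regular at $\xi$, in which $P\circ\Pi$ is a monomial times a unit.

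The real points of $V$ lie in some $\mathbb R^n\times\mathbb P^k(\mathbb R)$. Embed this space in $\mathbb R^N$ using $[w]\mapsto ww^T/|w|^2$. Let $\psi=\Pi^{-1}$, and let $M$ be the compact set of real points over $X$.

Fix $\xi\in M$. If $\Pi(\xi)\in\partial X$, then $y=-1$ almost everywhere nearby, and we take $p=-1$. Otherwise $\Pi$, written in the coordinates $t$ on a small cube, satisfies Definition 2(a). Since there is no corner, the labels of the orthants are the signs of some $\pm t^\alpha$. The function $\pm t^\alpha\circ\psi$ is rational and nonzero. Take $p$ to be the product of its numerator and denominator. ■

**Lemma 12** *If $n=2$ and $\rho$ has no corner, then $P=gh$ with $g,h$ real analytic on $\mathbb R^2$ and $yg\ge0$ almost everywhere. Moreover, there is $0<\beta<1$ such that for all large $d$ some polynomials $g_d,h_d$ of degree at most $d$ satisfy*

$$|g-g_d|+|h-h_d|\le\beta^d(|g|+|h|)\quad\text{on }X.\tag{4}$$

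**Proof** To construct $g$, choose linear coordinates in which $P$ is a constant multiple of a polynomial monic in $x_2$. Then $P$ and $\partial_2P$ have finitely many common zeros.

Fix a point $a$ and factor $P$ into irreducible real convergent power series at $a$. By the real Newton–Puiseux theorem (see Milnor, 1968, Section 3), the real zeros of each factor near $a$ are either $a$ alone or a branch $\gamma(t)=a+(\pm t^k,\varphi(t))$, with $\varphi$ real analytic and $\varphi(0)=0$. For small $|t|$, each of the halves $t>0$ and $t<0$ is entirely active or entirely silent.

Suppose the two halves of a branch differ. Then $a\in\overline\Omega$. Write $\partial_2P(\gamma(t))$ as $t^j$ times a unit, and put

$$\Phi(t,s)=\gamma(t)+(0,t^{j+1}s).$$

By Taylor's formula, $P\circ\Phi$ is $t^{2j+1}s$ times a unit. So $\Phi$ maps each small open quadrant diffeomorphically into a component of $\{P\ne0\}$. The label changes across $s=0$ for exactly one sign of $t$. This is a corner, contrary to the assumption.

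Hence each branch is active or silent as a whole. Let $g_a$ be the product of the factors with active branches. Take a small disc about $a$ containing no point of $\Sigma\setminus\{a\}$. On this disc $g_a$ divides $P$, and off $\Sigma$ it vanishes exactly at the active points, to first order. We may therefore choose its sign so that $yg_a\ge0$ almost everywhere on the disc.

On the overlap of two such discs, $g_a/g_{a'}$ is analytic and positive. The sheaf of real analytic functions on $\mathbb R^2$ has vanishing first cohomology (Cartan, 1957). So $\log(g_a/g_{a'})=\phi_a-\phi_{a'}$ with $\phi_a$ analytic on the disc about $a$. The functions $g_ae^{-\phi_a}$ patch together to give $g$, and $h=P/g$ is analytic.

The common zeros of $g$ and $h$ form a finite set $Z_0\subset\Sigma\cap\overline\Omega$. Put $\eta(x)=\min\{1,\operatorname{dist}(x,Z_0)\}$. The Łojasiewicz inequality gives $\eta^M\le c(|g|+|h|)$ on $X$ for some integer $M$.

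The Chebyshev expansions of $g$ and $h$ converge geometrically on a complex neighborhood of $X$, hence in $C^M(X)$. Correct their partial sums so that all derivatives of order less than $M$ are exact on $Z_0$. The corrections can be taken from a fixed finite-dimensional space of polynomials, and they are geometrically small. By Taylor's formula the errors are then at most $c\beta_0^d\eta^M$ for some $\beta_0<1$. This gives (4). ■

**Proposition 13** *Let $\rho$ be semialgebraic. There is $\theta>0$ such that, for every large integer $\ell$, some polynomial $Q$ satisfies*

$$yQ\ge-1\ \text{almost everywhere on }X,\qquad\rho_X\{yQ<1\}\le e^{-\theta\ell},\tag{5}$$

*together with the following bounds.*

(a) *In general, $\deg Q\lesssim\ell$ and $\log\|Q\|_\infty\lesssim\ell^2$.*

(b) *If $\rho$ is locally separable, $\deg Q\lesssim\ell^{1/2}$ and $\log\|Q\|_\infty\lesssim\ell^{3/2}$.*

(c) *If $n=2$ and $\rho$ has no corner, $\deg Q\lesssim\ell/\sqrt{\log\ell}$ and $\log\|Q\|_\infty\lesssim\ell\sqrt{\log\ell}$.*

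**Proof** We ignore null sets. In each case we obtain $yQ\ge1$ wherever finitely many fixed nonzero polynomials all have modulus at least $e^{-\ell}$. The second part of (5) then follows from (3).

(a) Write $y=\chi(\operatorname{sgn}p_1,\dots,\operatorname{sgn}p_J)$, where $\chi:\{\pm1\}^J\to\{\pm1\}$ and $\|p_j\|_\infty=1$. With $k=3J\ell$, put

$$\nu(t)=\prod_{i=1}^k(t+e^{-i})^{2J},\qquad Q=2e^{2J^2k\ell}\sum_{\epsilon\in\{\pm1\}^J}\chi(\epsilon)\prod_{j=1}^J\nu(\epsilon_jp_j).$$

The bounds on the degree and norm are immediate.

For $e^{-k}\le t\le1$, all the ratios $|t-e^{-i}|/(t+e^{-i})$ are at most $1$, and one is at most $1/2$. Thus $\nu(-t)\le4^{-J}\nu(t)$. If all $|p_j|\ge e^{-k}$, the term with $\epsilon_j=\operatorname{sgn}p_j$ is therefore at least twice the sum of the others in modulus, and

$$yQ\ge e^{2J^2k\ell}\prod_j|p_j|^{2Jk}.$$

The right side is positive, and it is at least $1$ if all $|p_j|\ge e^{-\ell}$.

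If some $|p_j|<e^{-k}$, then $\nu(\pm p_j)\le4^{Jk}e^{-Jk^2}$. Hence $|Q|\le c^ke^{-3J^3\ell^2}\le1$ for large $\ell$.

For the other two cases, let $0<\lambda\le1/2$ and define

$$S(t)=\sum_{i=1}^k\frac{\lambda^it}{t^2+\lambda^{2i}},\qquad U(t)=\prod_{i=1}^k(t^2+\lambda^{2i}).$$

The product $US$ is a polynomial, and $S(t)$ has the sign of $t$. For $|t|\le1$ we have

$$\begin{gathered}|S(t)|\le4,\qquad t^{2k}\le U(t)\le2^k,\\ |S(t)|\ge\lambda/2\ \text{ if }|t|\ge\lambda^k,\qquad U(t)\le2^k\lambda^{k^2}\ \text{ if }|t|<\lambda^k.\end{gathered}\tag{6}$$

Indeed, the $i$th term of $S$ has modulus at most $\min\{\lambda^i/|t|,|t|/\lambda^i\}$, and at least $\lambda/2$ when $\lambda^i\le|t|\le\lambda^{i-1}$.

(b) Cover $M$ by finitely many balls with centers $\xi_j\in M$ and radii $r_j$, $1\le j\le J$, such that $y=\operatorname{sgn}p_j$ wherever $|\psi-\xi_j|<2r_j$. Let $p_0$ be a common denominator of $\psi$, and normalize $\|p_j\|_\infty=1$ for $0\le j\le J$. Choose $D$ larger than $\operatorname{diam}M$ and all $2r_j$, and set

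$$w_j=\frac{D^2-|\psi-\xi_j|^2}{D^2-r_j^2}.$$

Then $0\le w_j\le4/3$, and at each point some $w_j$ is at least $1$. There is $0<\beta<1$ such that $w_j\le\beta$ wherever $|\psi-\xi_j|\ge2r_j$.

Take $k=\lceil A\sqrt\ell\,\rceil$ and $\lambda=\beta^{k/2}$, with $A$ a large constant, and put

$$Q=\frac4\lambda\,e^{2(J+1)k\ell}\,p_0^{2k}\Big(\prod_{j=1}^JU(p_j)\Big)\sum_{j=1}^Jw_j^kS(p_j).$$

This is a polynomial of degree $O(k)$ with $\log\|Q\|_\infty\lesssim k\ell$. For large $A$ we have $\lambda^k\le e^{-\ell}$.

Suppose $|p_j|\ge\lambda^k$ for all $j\ge1$. A term of the sum can have the wrong sign only if $w_j^k\le\lambda^2$. So (6) gives

$$y\sum_jw_j^kS(p_j)\ge\lambda/2-4J\lambda^2\ge\lambda/4.$$

Thus $yQ\ge0$, and $yQ\ge1$ if $|p_j|\ge e^{-\ell}$ for all $j\ge0$.

If $|p_j|<\lambda^k$ for some $j\ge1$, then $|Q|\le c^ke^{2(J+1)k\ell}\beta^{k^3/2}$. This is at most $1$ for large $A$.

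(c) Use Lemma 12. Take $k=\lceil\sqrt{\log\ell}\,\rceil$, $d=\lceil A\ell/k\rceil$ and $\lambda=\beta^{d/2}$, and put

$$Q=\frac4\lambda\,e^{(2k+1)\ell}\,U(P)\big(g_d+h_dS(P)\big).$$

Its degree is $d+O(k)$, and $\log\|Q\|_\infty\lesssim k\ell$. Again $\lambda^k\le e^{-\ell}$ for large $A$.

Since $yhP=ygh^2\ge0$, we have $yhS(P)\ge0$. If $|P|\ge\lambda^k$, then (4) and (6) give

$$y\big(g_d+h_dS(P)\big)\ge(\lambda/2-4\lambda^2)(|g|+|h|)\ge\lambda|P|/4,$$

because $|g|+|h|\ge2\sqrt{|P|}\ge|P|$. Thus $yQ\ge0$, and $yQ\ge1$ if $|P|\ge e^{-\ell}$.

If $|P|<\lambda^k$, then

$$|Q|\le c2^ke^{(2k+1)\ell}\lambda^{k^2-1}\le c2^ke^{3k\ell}\beta^{Ak\ell/4},$$

which is at most $1$ for large $A$. ■

In the three cases of Proposition 13, put respectively

$$\Lambda(C)=\sqrt{\log C},\qquad \Lambda(C)=(\log C)^{2/3},\qquad \Lambda(C)=\frac{\log C}{\sqrt{\log\log C}}.$$

Let $\ell$ be the integer part of a small multiple of $\Lambda(C)$, and set $f_C=QG$. Lemma 8(a) gives $\|f_C\|_K^2\le\sqrt C$ for large $C$. Hence, by (5),

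$$\mathcal E(f_C)+\frac1{2C}\|f_C\|_K^2\le e^{-\Lambda(C)/c},\qquad(1-yf_C)_+^q\le c\ \text{ almost everywhere}.\tag{7}$$

## 5. Lower Bounds by Dominant Terms

Both lower bounds locate a region where one term of a power series outweighs all the others. There the sign of the function has a parity that the labels do not share. Dominant terms are a classical device, used in Wiman–Valiron theory and in the study of amoebas (Purbhoo, 2008).

For $\tau\in\mathbb R^n$, let $E(\tau)=\{t\in\mathbb R^n:e^{-\tau_i-1}\le|t_i|\le e^{-\tau_i}\text{ for all }i\}$. This set consists of one box in each orthant.

**Lemma 14** *There is $\kappa_n\ge1$ with the following property. Let $F(t)=\sum_\alpha F_\alpha t^\alpha\ne0$ have bounded real coefficients, and put*

$$u(\tau)=\max_\alpha\{\log|F_\alpha|-\alpha\cdot\tau\}.$$

*Suppose that for each $\tau\in[T,4T]^n$ every maximizer has $|\alpha|\le N$, and that $T\ge\kappa_n(N+1)$. Then for some $\tau\in[2T,3T]^n$, the function $F$ is nonzero on $E(\tau)$ and has the sign of a single term $F_\alpha t^\alpha$ there.*

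**Proof** Choose $a>n$ with $\sum_{\gamma\in\mathbb Z^n\setminus\{0\}}e^{-(a-n)|\gamma|_\infty}<1$, and let $\kappa_n=2na$.

On any segment of $[T,4T]^n$ parallel to an axis, $u$ is convex and piecewise linear with integer slopes in $[-N,0]$. It therefore has at most $N$ breakpoints there. For each coordinate vector $\mathbf e_i$, the set of $\tau\in[2T,3T]^n$ for which $u$ is not affine on $\tau+[-a,a]\mathbf e_i$ thus has volume at most $2aNT^{n-1}$. Since $T>2naN$, there is a $\tau$ for which $u$ is affine on all $n$ segments.

Let $\alpha$ be a maximizer at this $\tau$. Its affine function lies below $u$ and meets $u$ at the midpoint of each segment, so it equals $u$ on each segment. Comparing with any other index $\gamma$ at the endpoints gives

$$|F_\gamma|e^{-\gamma\cdot\tau}\le|F_\alpha|e^{-\alpha\cdot\tau}e^{-a|\gamma-\alpha|_\infty}.$$

Hence $|F_\gamma t^\gamma|\le|F_\alpha t^\alpha|e^{-(a-n)|\gamma-\alpha|_\infty}$ on $E(\tau)$. Summing over $\gamma\ne\alpha$ completes the proof. ■

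At a corner, the lemma yields a tradeoff between the two kinds of error.

**Proposition 15** *Suppose that $\rho$ has a corner.*

(a) *There are a ball $\mathbb B\subset\mathbb C^n$ and a constant $L^*$ such that, for $R\ge2$, every real entire $f$ with $\sup_{\mathbb B}|f|\le R$ and $L_1(f)\ge L^*$ satisfies*

$$L_0(f)\,L_1(f)\le c\log R.$$

(b) *For $d\ge1$, every polynomial $f$ of degree at most $d$ satisfies $L_0(f)\le cd$.*

**Proof** (a) Rescale so that $\Phi$ is holomorphic near the closed unit polydisc and $\delta>1$. Let $\mathbb B$ contain the image of the polydisc. By the Łojasiewicz inequality, $|t_1\cdots t_n|^M\le c|\det D\Phi(t)|$ on $[-1,1]^n$. So there is $c_1$ such that, for $T\ge1$ and $\tau\in[2T,3T]^n$, the image of each box of $E(\tau)$ has $\rho_X$-measure greater than $e^{-c_1T}$.

Put $L^*=2c_1\kappa_n$, $T_1=L_1(f)/c_1$ and $F=f\circ\Phi$. Cauchy's estimate gives $|F_\alpha|\le R$. Any box with $T=T_1$ contains a point where $|F|\ge1/2$. Therefore

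$$\frac12\le\sum_\alpha|F_\alpha|e^{-2T_1|\alpha|}\le2^n\max_\alpha|F_\alpha|e^{-T_1|\alpha|}.$$

With $R'=2^{n+1}R$, some index $\gamma$ thus has $|F_\gamma|\ge2^{-n-1}$ and $|\gamma|\le(\log R')/T_1$.

Let $T\ge T_1$. A maximizer $\alpha$ at a point of $[T,4T]^n$ satisfies $Re^{-T|\alpha|}\ge|F_\gamma|e^{-4T|\gamma|}$, so

$$|\alpha|\le N:=5(\log R')/T_1.$$

Apply Lemma 14 with $T=\max\{T_1,\kappa_n(N+1)\}$. By Definition 2(b), the image of one of the boxes is misclassified almost everywhere. Hence $L_0(f)<c_1T$.

Since $L_0(f)\ge c_1T_1$, we must have $T=\kappa_n(N+1)>T_1\ge2\kappa_n$. Thus $N>1$ and $L_0(f)<2c_1\kappa_nN$, which proves (a).

(b) We may assume $f\neq0$ and $\mathcal R(f)\le e^{-L^*}/2$. Scale $f$ so that $\|f\|_\infty=A^d$. By (3), a large constant $A$ gives $\rho_X\{|f|\le1\}\le e^{-L^*}/2$. Then $L_1(f)\ge L^*$, and by Lemma 8(a), part (a) applies with $R=c^d$. ■

Without a corner, the conflicting parities may occur at distant points of one irreducible hypersurface. To compare them we use the following theorem of Sadullaev (1983). Let $V\subset\mathbb C^n$ be an irreducible algebraic variety, and let $E,E'\subset V$ be compact, with $E$ not pluripolar in the regular part of $V$. Then there is $H\ge e$ such that every polynomial $h$ satisfies

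$$\sup_{E'}|h|\le H^{\deg h}\sup_E|h|.\tag{8}$$

**Proposition 16** *Suppose that $X^\circ$ contains a silent point.*

(a) *Every real entire $f$ has $\mathcal R(f)>0$.*

(b) *For $d\ge1$, every polynomial $f$ of degree at most $d$ satisfies $L_0(f)\le cd^2$.*

(c) *For each $B\ge1$ there is $B'$ such that, for large $R$ and all $f\in\mathcal F_R$,*

$$L_1(f)\ge\frac{\log R}{B\sqrt{\log\log R}}\quad\Longrightarrow\quad L_0(f)\le\frac{B'\log R}{\sqrt{\log\log R}}.$$

**Proof** We may assume $f\ne0$. The proof has three steps.

*Step 1: Expand $f$ across the hypersurface.* By Lemma 9, some factor $p$ of $P$, irreducible over $\mathbb C$, vanishes at an active point and at a silent point of $X^\circ$. Let $V$ be its complex zero set, and let $v$ be a real unit vector transverse to $Z(p)$ at both points. Put $I=[-1,1]^{n-1}$, and let $\Delta\subset\mathbb C^{n-1}$ be the closed polydisc of radius $2$.

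The implicit function theorem gives holomorphic charts $\gamma_1,\gamma_2$ of $V$ at the two points, defined near $\Delta$ and real on $I$. We choose them, and $s_0>0$, so that $(t,s)\mapsto\gamma_j(t)+sv$ maps $I\times[-s_0,s_0]$ diffeomorphically into $X$ and meets $Z(P)$ only for $s=0$. The label is odd in $s$ for $j=1$ and even in $s$ for $j=2$.

With $h_k=\partial_v^kf/k!$ we have $f(\gamma_j(t)+sv)=\sum_kh_k(\gamma_j(t))s^k$. Define

$$a_k=\max_j\sup_\Delta|h_k\circ\gamma_j|,\qquad b_k=\min_j\sup_I|h_k\circ\gamma_j|,\qquad u(\tau)=\max_k\{\log a_k-k\tau\}$$

for $\tau>0$. The $a_k$ are bounded and not all zero.

Suppose that $u$ has slope $-k$ on $[\tau-r,\tau+r]$, that $e^{-\tau}\le s_0$, and that $a_k\le e^{r-4}b_k$. We claim that

$$L_0(f)\le\tau+nr+c.\tag{9}$$

Note that $r\ge4$, because $b_k\le a_k$. Comparison at the endpoints gives $a_ie^{-i\tau}\le a_ke^{-k\tau}e^{-r|i-k|}$. So for $e^{-\tau-1}\le|s|\le e^{-\tau}$,

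$$\sum_{i\ne k}a_i|s|^i\le4e^{1-r}a_k|s|^k\le\tfrac14b_k|s|^k.$$

By Cauchy's estimate, the partial derivatives of $h_k\circ\gamma_j$ are bounded by $a_k$ on $I$. Hence $|h_k\circ\gamma_j|\ge b_k/2$ on a subcube of $I$ of side $b_k/(2na_k)\ge e^{-r}/n$. For such $t$ and $s$, the sign of $f(\gamma_j(t)+sv)$ is that of $h_k(\gamma_j(t))s^k$.

Choose $j$ so that the parity of the label differs from that of $k$. Then one of the two points $\gamma_j(t)\pm sv$ is misclassified. Integrating over $t$ and $s$ proves (9).

*Step 2: Prove (a) and (b).* Let $k$ be the least index with $a_k>0$. Then $u$ has slope $-k$ on a half-line. Also $b_k>0$, because an entire function vanishing on $\gamma_j(I)$ vanishes on the irreducible variety $V$. So (9) applies with some finite $\tau$ and $r$, which proves (a).

The real cube $I$ is not pluripolar in $\mathbb C^{n-1}$. Thus (8) holds with $E=\gamma_j(I)$ and $E'=\gamma_1(\Delta)\cup\gamma_2(\Delta)$, with one constant $H$ for both $j$. If $\deg f\le d$, then $a_k\le H^db_k$ for all $k$, and $u$ has at most $d$ breakpoints. Put $r=d\log H+4$ and $T=\max\{2r(d+1),\log(1/s_0)\}$. Then $u$ is affine on a subinterval of $[T,2T]$ of length $2r$, and (9) gives (b).

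*Step 3: Prove (c).* For $f\in\mathcal F_R$, Cauchy's estimate gives $|h_k(z)|\le cRe^{4|z|^2/\sigma^2}$, uniformly in $k$. In particular $a_k\le cR$. Applying (8) to the Taylor polynomial of $h_k$ and using Lemma 8(c), we get

$$a_k\le H^db_k+Rd^{-d/4}\tag{10}$$

for all $k$ and all $d$ larger than a constant.

Let $R$ be large, and put

$$\omega=\sqrt{\log\log R},\qquad T_0=\frac{\log R}{2B\omega},\qquad N=3B\omega,\qquad J=\lceil800B^2\log H\rceil.$$

Then $NT_0=\frac32\log R$ and $N\ge J$.

The set $\{\gamma_1(t)+sv:t\in I,\ |s|\le e^{-T_0-1}\}$ has measure greater than $e^{-2T_0}\ge e^{-L_1(f)}$. It therefore contains a point where $|f|\ge1/2$. This gives $1/2\le\sum_ka_ke^{-k(T_0+1)}\le2e^{u(T_0)}$. Since $a_k\le cR$, every maximizer at $T_0$ is at most $N$. By convexity, $u$ has at most $N$ breakpoints on $(T_0,\infty)$, and there

$$u(\tau)\ge-\log4-N(\tau-T_0)\ge-N\tau.$$

One of the intervals $(2^iT_0,2^{i+1}T_0)$, $0\le i<J$, contains at most $N/J$ breakpoints. Call it $(T,2T)$. Then $u$ is affine on a subinterval of $[T,2T]$ of length $2r$, where $r=JT/(4N)$. If the slope there is $-k$, then $a_k\ge e^{-2NT}$.

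Take

$$d=\lceil20NT/\omega^2\rceil=\lceil180B^2T/N\rceil.$$

Since $NT\ge\log R$, we have $\log d\ge0.8\,\omega^2$. Therefore $Rd^{-d/4}\le e^{-3NT}\le a_k/2$, and (10) gives $a_k\le2H^db_k$.

Finally, $r\ge200B^2(\log H)T/N$, and $T/N\to\infty$ as $R\to\infty$. So $2H^d\le e^{r-4}$, and (9) yields $L_0(f)\le(n+3)2^JT_0$. ■

## 6. Rates of Convergence

We now combine the upper and lower bounds.

**Proof of Theorems 3 and 4.** If $\|f^*\|_K\le1/4$, the oscillation of $f$ on $X$ is at most $1/2$, so $yf<1/2$ on one whole class. Otherwise the penalty is at least $1/(32C)$. Thus $\mathcal D(C)\gtrsim1/C$ for every semialgebraic $\rho$.

Suppose $y=\operatorname{sgn}p$ almost everywhere on $X$. Then $pG$ is a separating function. By (3), both $\mathcal E(tp)$ and $\mathcal E(tpG)$ are $O(t^{-1/\deg p})$. Letting $t\to\infty$ in the first and taking $t=C^{1/4}$ in the second proves Theorem 3(a). This is the argument of Chen et al. (2004).

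By (5), the polynomials of Proposition 13 satisfy $\mathcal E(Q)\le2^qe^{-\theta\ell}$. Together with Lemma 11 and (7), this gives all the stated upper bounds on $\mathcal A(d)$ and $\mathcal D(C)$ for types II and III. In particular $\mathcal D(C)\to0$.

Since $\mathcal E\ge\mathcal R$, the lower bounds on $\mathcal A(d)$ follow from Lemma 9 and Propositions 15(b) and 16(b).

For the lower bounds on $\mathcal D(C)$, choose $f$ with $\mathcal E(f)+\|f^*\|_K^2/(2C)\le2\mathcal D(C)$. Then

$$L_1(f)\ge\log(1/\mathcal D(C))-c.$$

For large $C$ the function $f$ takes both signs, so $f\in\mathcal F_C$ by Lemma 8(b). For type III, Proposition 15(a) gives $L_1(f)^2\lesssim\log C$. For type II, Proposition 16(c) with $B=1$ and the inequality $L_1\le L_0$ give $L_1(f)\lesssim\log C/\sqrt{\log\log C}$.

These bounds exclude polynomial decay outside type I. Lemma 9 and Proposition 16(a) exclude weak separability outside type I. ■

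**Proof of Examples 2 and 3.** The polynomial $p$ is irreducible, because $(u_1^2-\frac14)(u_1^2-\frac12)$ has simple roots. Up to a constant it is the boundary polynomial of $\Omega_0$, and the left oval is silent. So Example 2 is not of type I, by Proposition 16(a). It is locally separable with $\psi$ the identity, so Propositions 13(b) and 15(b) show that it has no corner.

In Example 3, points of $\Omega$ satisfy $|4|x|^2-1|\le2|x|$, so $\overline\Omega\subset X^\circ$. Put $w(x)=(x_1,x_2,4|x|^2-1)$. The label is a function of $[w]\in\mathbb P^2(\mathbb R)$. Near the right oval it is the sign of $-w_3^4\,p(w_1/w_3,w_2/w_3)$, and elsewhere it is locally constant. Hence $\rho$ is locally separable with $\psi=ww^T/|w|^2$, and (7) gives $\log(1/\mathcal D(C))\gtrsim(\log C)^{2/3}$.

For the reverse inequality, take $f\in\mathcal F_C$ as in the preceding proof, and put $L=L_1(f)$ and $r=e^{-L/6}$. The map $w$ is an analytic coordinate system at $(0,0,1/2)$. In these coordinates $f$ is holomorphic and bounded by $cC$ on a fixed ball about $0$. On $[-r,r]^3$ it is therefore within $1/4$ of its Taylor polynomial $Q$ of some degree $d\le c(1+(\log C)/L)$. The sign of $Q$ is wrong on a subset of this cube of volume at most $ce^{-L}$.

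Substitute $w=w_3(u_1,u_2,1)$, with $u\in[-1,1]^2$ and $r/2\le w_3\le r$. By Fubini's theorem, for some $w_3$ the polynomial $u\mapsto Q(w_3u,w_3)$ has misclassification error at most $ce^{-L}r^{-3}=ce^{-L/2}$ for $\Omega_0$. Proposition 16(b) gives $L\lesssim d^2$. Hence $L\lesssim(\log C)^{2/3}$. ■

**Proof of Theorem 5.** Let $C$ be large, and let $\Lambda$ and $f_C$ be as in (7). The loss of $f_C$ is bounded. By Bernstein's inequality and the minimality of $f_{\mathbf z}$, with confidence $1-\delta/2$,

$$\frac1m\#\{i:y_if_{\mathbf z}(x_i)<3/4\}\le\frac{4^q}m\sum_{i=1}^m(1-y_if_{\mathbf z}(x_i))_+^q\le c\Big(e^{-\Lambda(C)/c}+\frac{\log(2/\delta)}m\Big).$$

Comparison with $f=0$ in (1) gives $\|f_{\mathbf z}^*\|_K^2\le2C$. By Lemma 8(b) and (c), $f_{\mathbf z}$ is within $1/8$ on $X$ of a polynomial $Q$ of degree at most $d=\lceil\log C\rceil$. Then

$$\{yf_{\mathbf z}<1/2\}\subset\{yQ<5/8\}\subset\{yf_{\mathbf z}<3/4\}.$$

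As $Q$ varies, the middle sets form a class of VC dimension $\mathsf v\le(d+1)^n+1$.

We apply the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). With confidence $1-\delta/2$, every set of such a class has probability at most twice its empirical frequency plus $4(\mathsf v\log(2m+1)+\log(8/\delta))/m$. So with confidence $1-\delta$,

$$\mathcal R(f_{\mathbf z})\le e^{-L_1(f_{\mathbf z})}\le c\Big(e^{-\Lambda(C)/c}+\frac{(\log C)^n\log m+\log(1/\delta)}m\Big).\tag{11}$$

Taking $\Lambda(C)=\sqrt{\log C}$ and $\log C=A\log^2m$, with $A$ large, proves (a).

For (b), use the $\Lambda$ that corresponds to the type of $\rho$, so that $\log(1/\mathcal D(C))\asymp\Lambda(C)$. Constants may now depend on $A$. The assumption $\mathcal D(C)\ge m^{-A}$ gives $\Lambda(C)\lesssim\log m$ and $\log C\lesssim\log^2m$. With $\delta=1/m$, inequality (11) gives $L_1(f_{\mathbf z})\gtrsim\Lambda(C)$. This proves the upper bound on $\mathcal R(f_{\mathbf z})$.

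On the same event $f_{\mathbf z}$ takes both signs, so $f_{\mathbf z}\in\mathcal F_C$. For type III, Proposition 15(a) gives

$$L_0(f_{\mathbf z})\lesssim\frac{\log C}{L_1(f_{\mathbf z})}\lesssim\sqrt{\log C}.$$

For type II in the plane, Proposition 16(c) gives $L_0(f_{\mathbf z})\lesssim\Lambda(C)$. In both cases $L_0(f_{\mathbf z})\lesssim\log(1/\mathcal D(C))$, which is the lower bound. ■
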